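# Constraint maps with open lower sections for which quasi-equilibrium problems are always solvable

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $K$ be a metrizable compact convex set in a locally convex space, and let $A:K\to 2^K$ have nonempty convex values and open lower sections. A necessary and sufficient condition on $A$ is given for the solvability of all generalized vector quasi-equilibrium problems with constraint map $A$, an acyclic parameter map, and the usual openness and diagonal quasiconvexity properties. The fixed point set of $A$ need not be closed. It splits into classes, each with an integer index. If no fixed point has a one-dimensional value, the condition is that some class of nonzero index contains no path escaping from the fixed point set. For semilinear maps with closed values of dimension at least two, this gives a finite test. If open lower sections are weakened to lower semicontinuity, then for such maps the solvability of all continuous quasivariational inequalities is undecidable, already in $\mathbb R^4$.

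**Keywords** Quasi-equilibrium problem · Set-valued map · Open lower sections · Fixed point index · Undecidability

## 1 Introduction

Many problems of optimization and game theory can be written as equilibrium problems [1]. When the feasible set depends on the unknown, one obtains the quasi-equilibrium problem of finding $x_0\in A(x_0)$ such that

$$\varphi(x_0,\eta)\ge 0,\quad\forall \eta\in A(x_0),\tag{1.1}$$

where $A:K\to2^K$ is the constraint map and $\varphi:K\times K\to\mathbb R$ is a function. We also consider the following set-valued model, written in the notation of Sach and Tuan [15].

*Problem $(P_\alpha)$:* Find $(z_0,x_0)\in B(x_0)\times A(x_0)$ such that
$$(F(z_0,x_0,\eta),C(z_0,x_0,\eta))\in\alpha,\quad\forall\eta\in A(x_0).$$

Here $E$ and $K$ are nonempty compact convex subsets of locally convex Hausdorff spaces, $Y$ is a topological vector space, $\alpha$ is a relation on $2^Y$, and $B:K\to2^E$ and $F,C:E\times K\times K\to 2^Y$ are set-valued maps. Put
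$$P(z,x)=\{\eta\in K:(F(z,x,\eta),C(z,x,\eta))\notin\alpha\}.$$
We call the problem *standard* if $B$ is an acyclic map, $P$ has open lower sections, and $x\notin\operatorname{co}P(z,x)$ for all $(z,x)$. We call $A$ *solvent* if every standard problem with constraint map $A$ has a solution.

Hou, Yu and Chen [11] stated, for particular relations $\alpha$, that standard problems are solvable whenever $A$ has nonempty closed convex values and open lower sections. Sach and Tuan [15, Counterexample 3.1] disproved this, and established existence theorems for continuous constraint maps instead. Their counterexample suggests a question: *for exactly which maps $A$ is the statement of [11] true?*

The closest results known to us are sufficient conditions. Cubiotti [7], Castellani, Giuli and Pappalardo [5], and Cotrina, Hantoute and Svensson [6] treat lower semicontinuous constraint maps in $\mathbb R^n$ whose fixed point set is closed. We shall see that closedness is not necessary. In fact, solvency is not determined by the fixed point set (Example 4.1).

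Theorem 3.1 answers the question for every metrizable $K$, of finite or infinite dimension: $A$ is solvent if and only if a suitable selection of $A$ has a trapped fixed point. Theorem 3.2 turns this into an index criterion, which is always sufficient, and is necessary when no fixed point of $A$ has a one-dimensional value. For piecewise constant polyhedral maps, the indices that matter are Euler characteristics (Theorem 4.1). Finally, Theorem 4.2 shows that no algorithmic criterion exists for lower semicontinuous semilinear maps in $\mathbb R^4$.

We close by indicating the origin of the methods. Our selections are of the type used by Browder [3]. Grouping fixed points into classes and cancelling them along paths are ideas of Nielsen and Wecken (see [12]), and pushing a zero to infinity is classical for vector fields on open manifolds. One-dimensional values play a role like that of local cut points in the work of Shi and Scholz on deformations of polyhedra (see [17]). The encoding of quadratic Diophantine equations in $\pi_3(S^2)$ is taken from Čadek et al. [4]; see also [8].

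## 2 Preliminaries

From now on $K$ is metrizable. Countably many continuous linear functionals then separate its points, so we may assume that $K\subset\ell^2$. Open sets, closures and boundaries are taken relative to $K$ unless another space is indicated. A polytope is the convex hull of a nonempty finite set, and $\operatorname{ri}$ denotes the relative interior.

A map $A$ has *open lower sections* if each set $A^{-1}(\eta)=\{x:\eta\in A(x)\}$ is open. A map is *acyclic* if it is upper semicontinuous and its values are nonempty, compact and acyclic for rational Čech homology (equivalently, cohomology).

Except in Theorem 4.2, $A:K\to 2^K$ has nonempty convex values and open lower sections. Its values need not be closed. We write
$$D=\{x\in K:x\in A(x)\}.$$

Let $N\subset K$ be open and let $s:N\to K$ be continuous, with compact fixed point set $\operatorname{Fix}s$. We use the fixed point index $\operatorname{ind}(s,N)$ and its additivity, homotopy invariance and normalization [9]. If $s(N)$ lies in a polytope $Q\subset K$ and $r:\operatorname{aff}Q\to Q$ is the nearest point map, then

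$$\operatorname{ind}(s,N)=\deg(\mathrm{id}-s\circ r,\;r^{-1}(N),\;0).\tag{2.1}$$

We need two classical theorems (see [16] and [10], respectively).

**Theorem 2.1** (Vietoris–Begle) *A continuous surjection $p:\Gamma\to X$ of compact Hausdorff spaces with acyclic fibres induces isomorphisms $\check H^*(X,X';\mathbb Q)\to\check H^*(\Gamma,p^{-1}(X');\mathbb Q)$ for all closed $X'\subset X$.*

**Theorem 2.2** (Hopf) *A continuous map from the boundary of a compact connected oriented $d$-manifold to $S^{d-1}$, $d\geq2$, extends over the manifold if its total degree is zero.*

**Proposition 2.1** *Let $B:K\to2^E$ be acyclic, $N\subset K$ be open and $Q\subset K$ be a polytope. Let $s(x)\in Q$ and $g(z,x)\in Q$ be defined and continuous for $x\in\operatorname{cl}N$, $z\in B(x)$. Assume that always $g(z,x)\ne x$, and that $x\notin[s(x),g(z,x)]$ when $x\in\partial N$. Then $\operatorname{ind}(s,N)=0$.*

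*Proof* We may assume that $N\cap Q\neq\emptyset$, so that $d=\dim Q\ge1$. Let $\Omega$ be the intersection of $r^{-1}(N)$ with an open ball of $\operatorname{aff}Q$ containing $Q$. Put $\Gamma=\{(z,y):y\in\operatorname{cl}\Omega,\ z\in B(ry)\}$ and $p(z,y)=y$. At a zero of
$$h_t(z,y)=y-(1-t)s(ry)-tg(z,ry),\quad 0\le t\le 1,$$
we have $y\in Q$, hence $ry=y$ and $y\in\Omega$. Thus $h_t$ is a homotopy of maps $(\Gamma,p^{-1}(\partial\Omega))\to(\mathbb R^d,\mathbb R^d\setminus\{0\})$. Since $h_1$ has no zero, $h_0=(\mathrm{id}-s\circ r)\circ p$ induces zero in rational cohomology. By Theorem 2.1, so does $\mathrm{id}-s\circ r$. The degree in (2.1) is therefore zero. □

A *patch* is a pair $(V,Q)$, where $V\subset K$ and $Q$ is a polytope contained in $A(y)$ for all $y\in V$. Since lower sections are open, every polytope $Q\subset A(x)$ forms a patch with some neighbourhood of $x$.

A *regular selection* is a continuous map $s:U\to K$, defined on an open set $U\supset D$, such that each $x\in U$ has a neighbourhood which $s$ maps into a polytope contained in $A(x)$. It is *simple* if it has finitely many fixed points, each of index $1$ or $-1$.

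A *frame* on $U$ is a family of patches $(Z_k,Q_k)$ in which the sets $Z_k\subset U$ are compact and convex and form a locally finite cover of $U$. Given a frame, put
$$M(x)=\operatorname{co}\bigcup\{Q_k:x\in Z_k\}.$$
This is a polytope, and each $x\in U$ has an open convex neighbourhood $V_x\subset U$ such that

$$M(y)\subset M(x)\subset A(y),\quad\forall y\in V_x.\tag{2.2}$$

Since $U$ is locally compact and $\sigma$-compact, each of its open covers has a locally finite refinement by closed balls of $K$. Hence every regular selection $s$ admits a frame with $s(x)\in M(x)$ for all $x$.

**Proposition 2.2** *There is a simple selection defined on all of $K$.*

*Proof* Cover $K$ by $A^{-1}(a_1),\dots,A^{-1}(a_m)$. Choose $\delta>0$ so that every subset of $K$ of diameter at most $6\delta$ lies in one of these sets. Take a finite-dimensional subspace $L\neq\{0\}$ containing all $a_i$, whose orthogonal projection $\pi$ moves each point of $K$ by less than $\delta$.

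Triangulate $L$ with mesh less than $\delta$. For each vertex $v$ choose $f(v)\in\{a_1,\dots,a_m\}$ belonging to $A(x)$ for all $x\in K$ with $\|x-v\|\le3\delta$. Extend $f$ affinely over the simplices. For almost every $c\in L$, the equation $y-f(y)=c$ has finitely many solutions, and $\mathrm{id}-f$ is affine and nonsingular near each of them. Fix such a $c$ with $\|c\|<\delta$, and put $s(x)=f(\pi x+c)$.

The vertices of the simplices containing $\pi x+c$ are within $3\delta$ of $x$, so $s$ is regular. Its fixed points correspond to the above solutions and have index $\pm1$. □

**Proposition 2.3** *Let $N\subset K$ be open and convex, $Q\subset K$ be a polytope, and $s:N\to Q$ be continuous with compact fixed point set. Let $b_1,\dots,b_k\in N\cap\operatorname{ri}Q$ be distinct, $k\ge 0$, and let $m_i=\pm1$ satisfy $\sum m_i=\operatorname{ind}(s,N)$. Assume one of the following:*

*(i) $\dim Q\ge2$.*

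*(ii) $\dim Q=1$ and $k=0$.*

*(iii) $\dim Q=1$, $k=2$, and $m_2(x-s(x))$ is a positive multiple of $b_2-b_1$ for all $x\in N\cap Q$.*

*Then there is a continuous $s':N\to Q$, equal to $s$ outside a compact subset of $N$, whose fixed points are exactly the $b_i$, with indices $m_i$.*

*Proof* We may assume that $N\cap Q\neq\emptyset$. Choose $q\in\operatorname{ri}Q$ and a continuous compactly supported $\theta:N\to[0,1]$ equal to $1$ near $\operatorname{Fix}s$ (take $\theta=0$ if this set is empty). Replace $s$ by $(1-\delta\theta)s+\delta\theta q$ with small $\delta>0$. The index is unchanged, and now $\operatorname{Fix}s\subset\operatorname{ri}Q$.

Take a compact convex body $Z\subset N\cap\operatorname{ri}Q$ of $\operatorname{aff}Q$ whose relative interior contains $\operatorname{Fix}s$ and the $b_i$. The field $x-s(x)$ extends from the relative boundary of $Z$ to a field $w$ on $Z$ whose zeros are the $b_i$, with local degrees $m_i$. In case (i), prescribe $w$ on small balls around the $b_i$ and apply Theorem 2.2. In cases (ii) and (iii), use a piecewise affine function of one variable.

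Since $Z\subset\operatorname{ri}Q$, the function $t(x)=\max\{t\in[0,1]:x-tw(x)\in Q\}$ is continuous and positive on $Z$. It equals $1$ on the relative boundary. Put $s'(x)=x-t(x)w(x)$ on $Z$. Put $s'=s$ on $(N\cap Q)\setminus Z$ and outside a relatively compact open neighbourhood of $Z$ in $N$. Extend $s'$ to a map $N\to Q$ by Tietze's theorem. All its fixed points lie in $Q$, and (2.1) gives their indices. □

A segment $[x,y]$ is *free* if $[x,y]\subset A(u)$ for all $u\in[x,y]$. Free segments lie in $D$. A *path* is a finite or infinite sequence of free segments $[x_0,x_1],[x_1,x_2],\dots$. An infinite path *escapes* if every point of $D$ has a neighbourhood meeting only finitely many of its terms. Two points of $D$ belong to the same *class* if a finite path joins them.

**Proposition 2.4** *Let $s$ be a regular selection defined on $K$, and let $G$ be a class. Then $G\cap\operatorname{Fix}s$ is open and closed in $\operatorname{Fix}s$. Its fixed point index $i(G)$ does not depend on $s$, and $\sum_G i(G)=1$.*

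*Proof* Let $s'$ be another such selection. The compact set $S=\{x:x\in[s(x),s'(x)]\}$ contains the fixed points of the linear homotopy from $s$ to $s'$. Each point of $S$ has a convex neighbourhood $V$ belonging to a patch $(V,Q)$ with $s(V)\cup s'(V)\subset Q$. Then $S\cap V\subset V\cap Q$, and all segments in $V\cap Q$ are free. Thus the classes divide $S$ into finitely many open and closed parts. The assertions follow from the properties of the index. □

## 3 Main result

A point $u\in D$ is *thin* if $\dim A(u)=1$. Let $s$ be a simple selection and let $\varepsilon=\pm1$. A path is an *$\varepsilon$-path* if
$$\varepsilon\langle u-s(u),\,x_{j+1}-x_j\rangle\ge0\quad\text{for all } j \text{ and all thin }u\in[x_j,x_{j+1}].$$
The two vectors are parallel, so this notion does not depend on the embedding of $K$ in $\ell^2$. A fixed point of $s$ of index $\varepsilon$ is *trapped* if no $\varepsilon$-path starting from it escapes, and none ends at a fixed point of index $-\varepsilon$.

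Consider first the counterexample of [15]. There $K=[0,1]$, $A(x)=K$ for $x<1$, and $A(1)=\{0\}$. The selection $s\equiv0$ has one fixed point, of index $1$. It is not trapped, because the $1$-path through $0,\frac12,\frac23,\dots$ escapes. Correspondingly, $s'\equiv1$ is a regular selection on $[0,1[$ without fixed points.

The first of our two lemmas shows that an untrapped fixed point always permits such a removal.

**Lemma 3.1** *Let a simple selection $s$ have an untrapped fixed point in a class $G$. Then there is a simple selection with the same fixed points and indices, except for one of the following changes:*

*(i) Two fixed points in $G$, of opposite indices, are removed.*

*(ii) One fixed point in $G$ is removed. This occurs only if $G$ contains an escaping path.*

*Proof* **Step 1: a path without self-intersections.** Let $\varepsilon$ be the index of the untrapped point, and take an $\varepsilon$-path showing that it is not trapped. Each segment meets only finitely many others. Subdivide so that the fixed points on the path are vertices, and so that any two segments coincide or meet at most in a common end. Then erase loops.

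Stop the path at its first fixed point of index $-\varepsilon$, if there is one. Restart what remains at its last fixed point of index $\varepsilon$. We obtain an $\varepsilon$-path $\gamma\subset G$ without self-intersections. It begins at a fixed point of index $\varepsilon$, escapes or ends at one of index $-\varepsilon$, and contains no other fixed point.

The points of $K$ at which its segments are not locally finite form a compact set disjoint from $D$. Remove this set from the domain $U$ of $s$.

**Step 2: a frame.** For a segment $e$ of $\gamma$, let $H_e$ be the closure of the set of $u\in e$ at which $\varepsilon(u-s(u))$ is a negative multiple of the direction of $e$. We claim that $H_e$ contains no thin point.

Let $u\in e$ be thin. If $s(u)\ne u$, then $\varepsilon(u-s(u))$ is a positive multiple of that direction, and $u\notin H_e$ by continuity. If $s(u)=u$, then $u$ is an end of $\gamma$, and $s$ maps a neighbourhood of $u$ into a segment $Q$ with $e\subset Q\subset A(u)$. By (2.1), index $\varepsilon$ at the initial end, or $-\varepsilon$ at the terminal end, forces the multiple to be positive on $e\setminus\{u\}$ near $u$. This proves the claim.

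Take a frame on $U$ with $s(x)\in M(x)$. For each $e$, add the patch $(e,e)$. Also add finitely many patches $(Z,Q)$, where $Z\subset e$ is a segment and $Q$ is a triangle, so that the sets $Z$ cover $H_e$. The claim makes this possible.

Let $b\in\gamma$ not be an end of $\gamma$. Then $M(b)$ contains the segments of $\gamma$ through $b$. If $\dim M(b)=1$, then $b$ lies in no $H_e$, so the nonzero vector $\varepsilon(b-s(b))$ points along $\gamma$.

**Step 3: cancellation.** Subdivide $\gamma$ so that each segment $e$ lies in a set $V_{x(e)}$ from (2.2). Around each inner vertex $b$ take a small open convex set $O_b\subset V_b$. We require the closures of these sets to be disjoint, to be locally finite in $U$, and to miss $\operatorname{Fix}s$ and all segments not containing $b$.

Shorten each $e$ slightly at those ends $b$ which are inner vertices, so that it still meets $O_b$. The shortened segments are disjoint. Give them disjoint open convex neighbourhoods $N_e\subset V_{x(e)}$, locally finite in $U$. We choose $N_e$ to miss $O_b$ for $b\notin e$ and to miss $\operatorname{Fix}s\setminus e$.

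Let $e^-$ enter and $e^+$ leave an inner vertex $b$. Both open sets $O_b\cap N_{e^\pm}$ meet $M(b)$, and hence meet $\operatorname{ri}M(b)$. Apply Proposition 2.3(i) or (iii) on $O_b$ with $Q=M(b)$. This creates a fixed point of index $-\varepsilon$ in $N_{e^-}$ and one of index $\varepsilon$ in $N_{e^+}$.

Each $N_e$ now contains exactly two fixed points, of opposite indices. The modified map still sends $N_e$ into $M(x(e))$, since $M(b)\subset M(x(e))$ for $b\in e$. Proposition 2.3 with $k=0$ removes both points. All changes are locally finite and are made within patches, so the resulting map is a regular selection. It agrees with $s$ near all fixed points outside $\gamma$. □

**Lemma 3.2** *If a simple selection $s:U\to K$ has a trapped fixed point $a$, then $A$ is solvent.*

*Proof* Let $\varepsilon$ be the index of $a$, and suppose that a standard problem has no solution.

**Step 1: a selection of improvements.** The open sets $O_\eta=P^{-1}(\eta)\cap(E\times A^{-1}(\eta))$ cover all $(z,x)$ with $x\in D$ and $z\in B(x)$. The graph of $B$ is compact. So, after shrinking $U$ around $D$, they cover $\Gamma=\{(z,x):x\in U,\ z\in B(x)\}$.

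The space $\Gamma$ is locally compact and $\sigma$-compact. Take a locally finite partition of unity $(\mu_j)$ on it, with compact supports contained in sets $O_{\eta_j}$, and put $g=\sum\mu_j\eta_j$. Since $g(z,x)\in\operatorname{co}P(z,x)$, we have $g(z,x)\ne x$.

The projection $\Gamma\to U$ is proper. The projected supports therefore form a locally finite family of compact sets, the $j$th lying in $A^{-1}(\eta_j)$. Hence there is a frame $(Z_k,Q_k)$ on $U$ with
$$s(x),\,g(z,x)\in M(x),\quad\forall (z,x)\in\Gamma.$$

**Step 2: a directed graph.** Put $\Phi=\{x\in U:x\in M(x)\}$. For a nonempty finite set $J$ of indices, put $Z_J=\bigcap_{k\in J}Z_k$ and $Q_J=\operatorname{co}\bigcup_{k\in J}Q_k$. Then $\Phi$ is the union of the locally finite family of compact convex sets $Z_J\cap Q_J$. Every segment in one of these sets is free.

Call the following sets *pieces*:

- the nonempty sets $Z_J\cap Q_J$ with $\dim Q_J\ge2$;
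- the ends of the remaining nonempty sets $Z_J\cap Q_J$, which are segments or points;
- the fixed points of $s$.

A piece is a single point or contains no thin point. Let $\Phi_0$ be the union of the pieces.

If $x\in\Phi\setminus\Phi_0$, then $M(x)$ is a segment, and $x$ is relatively interior to a segment $Z_J\cap Q_J$. By (2.2), $\Phi\cap V_x\subset M(x)$, so $\Phi$ coincides with that segment near $x$. It follows that $\Phi\setminus\Phi_0$ is a locally finite disjoint union of open segments. We call them *edges*. Each edge is open in $\Phi$, has its ends in $\Phi_0$, and has free closure. On an edge, $x-s(x)$ and $x-g(z,x)$ are nonzero and parallel to it. Orient each edge by $\varepsilon(x-s(x))$.

Starting from the piece $\{a\}$, allow moves to an intersecting piece and moves along an oriented edge. Each piece allows finitely many moves, and a sequence of moves yields an $\varepsilon$-path. If infinitely many pieces were reachable, König's lemma would give an infinite sequence of moves through distinct pieces. By local finiteness in $U\supset D$, the resulting $\varepsilon$-path would escape. So only finitely many pieces are reachable.

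Let $\Psi_0$ be the union of the reachable pieces and the edges issuing from them. It is compact. Since $a$ is trapped, all fixed points of $s$ in $\Psi_0$ have index $\varepsilon$.

Finitely many other edges $e_1,\dots,e_q$ have an end in $\Psi_0$, and each is oriented towards $\Psi_0$. Choose $c_i\in e_i$, and let $e_i'$ be the open part of $e_i$ following $c_i$. The set $\Psi=\Psi_0\cup\bigcup e_i'$ is open in $\Phi$, and its closure is $\Psi\cup\{c_1,\dots,c_q\}$.

**Step 3: counting indices.** Since $B(c_i)$ is connected, all points $g(z,c_i)$ lie on one side of $c_i$ in the segment $M(c_i)$. Let $d_i$ be one of them. Take small disjoint open convex neighbourhoods $W_i\subset V_{c_i}$ of $c_i$ with $W_i\cap M(c_i)\subset e_i\cap\operatorname{ri}M(c_i)$.

On $W_i$ replace $s$ by $(1-\theta_i)s+\theta_id_i$, where $\theta_i:W_i\to[0,1]$ is continuous, has compact support, and satisfies $\theta_i(c_i)=1$. Denote the new map by $s_1$. On $W_i$, both $s_1$ and $g$ take values in $M(c_i)$. Hence
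$$S=\{x\in U:x\in[s_1(x),g(z,x)]\text{ for some }z\in B(x)\}$$
is contained in $\Phi$. It is closed in $U$ and contains no $c_i$. Thus $S\cap\Psi$ is compact and open in $S$.

Choose an open $N$ with $\operatorname{cl}N\subset U$ and $S\cap\operatorname{cl}N=S\cap\Psi\subset N$. Over $\operatorname{cl}N$, the maps $s_1$ and $g$ take values in one polytope. By Proposition 2.1, $\operatorname{ind}(s_1,N)=0$.

On the other hand, each fixed point in $\Psi_0$ contributes $\varepsilon$ to this index, and $a$ is such a point. The remaining fixed points in $N$ lie on the segments $e_i'$. Beyond the support of $\theta_i$, the vector $\varepsilon(x-s_1(x))$ points along $e_i'$. By (2.1), the fixed points on $e_i'$ therefore contribute $0$ if this vector points along $e_i$ at $c_i$, and $\varepsilon$ otherwise. So $\varepsilon\operatorname{ind}(s_1,N)\ge1$, a contradiction. □

**Theorem 3.1** *Let $K$ be a metrizable compact convex subset of a locally convex Hausdorff space. Let $A:K\to2^K$ have nonempty convex values and open lower sections. The following are equivalent:*

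*(i) $A$ is solvent.*

*(ii) Problem (1.1) has a solution for every continuous $\varphi$ which is affine in $\eta$ and vanishes on the diagonal.*

*(iii) Every regular selection has a fixed point.*

*(iv) Some simple selection has a trapped fixed point.*

*Proof* (i)⇒(ii). Take $E$ to be a point, $F=\{\varphi\}$, $C=\,]-\infty,0[$, and let $\alpha$ be non-inclusion. This gives a standard problem.

(ii)⇒(iii). Suppose that a regular selection $s:U\to K$ has no fixed point. Put
$$\varphi(x,\eta)=\min\{1,\operatorname{dist}(x,K\setminus U)\}\,\langle x-s(x),\eta-x\rangle$$
for $x\in U$, and $\varphi(x,\eta)=0$ otherwise. Then $\varphi$ is as in (ii), but $\varphi(x,s(x))<0$ for every $x\in D$.

(iii)⇒(iv). Start from Proposition 2.2 and apply Lemma 3.1 as long as possible. The process ends with a simple selection all of whose fixed points are trapped. By (iii), it has at least one.

(iv)⇒(i). This is Lemma 3.2. □

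**Theorem 3.2** *Let $K$ and $A$ be as in Theorem 3.1. If some class $G$ with $i(G)\ne0$ contains no escaping path, then $A$ is solvent. If $A$ has no thin points, the converse also holds.*

*Proof* Carry out the process used for (iii)⇒(iv). In a class $G$ without escaping paths, the sum of the indices remains $i(G)$. If $i(G)\neq0$, a trapped fixed point survives, and $A$ is solvent.

Conversely, let $A$ be solvent and have no thin points. A trapped fixed point survives; let $G$ be its class. Every path is now an $\varepsilon$-path for both signs. Hence $G$ contains no escaping path, and all surviving fixed points in $G$ have the same index. Thus $i(G)\ne0$. □

**Corollary 3.1** *Let $K$ and $A$ be as in Theorem 3.1. If $\operatorname{cl}G\subset D$ for one class $G$ with $i(G)\ne0$, then $A$ is solvent.*

*Proof* The vertices of an infinite path in $G$ have a cluster point in $\operatorname{cl}G\subset D$, so the path does not escape. □

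*Remark 3.1* Since $\sum i(G)=1$, Corollary 3.1 applies whenever $D$ is closed. For maps with open lower sections, it thus weakens the closedness assumption used in [5–7]. Those papers also allow maps which are only lower semicontinuous, and Theorems 3.1 and 3.2 do not cover such maps.

*Remark 3.2* The problems in Theorem 3.1(ii) satisfy the assumptions on the data in [11, Theorem 3.1], and the problems considered there are standard (see [15, Sect. 3]). So, for metrizable $K$, condition (iv) is exactly what must be added to that statement.

## 4 Some special cases

Let $K$ be a polytope. We call $A$ a *step map* if $K$ has a triangulation such that $A$ has a constant value $A_\sigma$ on each open simplex $\sigma$, and each $A_\sigma$ is a union of closed simplices. Openness of the lower sections means that $A_\sigma\subset A_\tau$ whenever $\sigma$ is a face of $\tau$.

Form a finite graph whose vertices are the open simplices $\sigma$ with $\sigma\subset A_\sigma$. Join $\sigma$ and $\tau$ if $\sigma$ is a face of $\tau$ and $\tau\subset A_\sigma$.

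**Theorem 4.1** *Let $A$ be a step map with nonempty convex values and open lower sections. Its classes are the unions of the simplices in the components of this graph. If some class $G$ satisfies*
$$\operatorname{cl}G\subset D\quad\text{and}\quad\sum_{\sigma\subset G}(-1)^{\dim\sigma}\ne0,$$
*then $A$ is solvent. If $A$ has no thin points, the converse also holds.*

*Proof* A segment within one simplex of the graph is free, and so is a segment between two joined simplices. Conversely, let a free segment pass through $u\in\sigma$. Its points near $u$ lie in simplices which have $\sigma$ as a face and meet $A_\sigma$, and so are contained in $A_\sigma$. This identifies the classes.

If $p\in\operatorname{cl}\sigma\setminus D$ for some $\sigma\subset G$, a half-open segment in $\sigma$ tending to $p$ gives an escaping path. So $G$ contains no escaping path exactly when $\operatorname{cl}G\subset D$. By Theorem 3.2, it remains to compute $i(G)$ in this case.

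Write $x=\sum t_vv$ in barycentric coordinates, fix $0<\delta<1/(\dim K+1)$, and put
$$h(x)=\frac{\sum(t_v-\delta)^+v}{\sum(t_v-\delta)^+}.$$
The map $h$ sends a neighbourhood of each point of $\sigma$ into $\operatorname{cl}\sigma$. It is therefore a regular selection on some open $U\supset D$. Its fixed points are the barycentres. Near the barycentre of $\sigma$, its restriction to $\sigma$ is a dilation of ratio greater than one. By (2.1), the index there is $(-1)^{\dim\sigma}$.

Let $s$ be a regular selection on $K$. Let $\theta:K\to[0,1]$ be continuous, have compact support in $U$, and equal $1$ near $\operatorname{cl}G$. Computing $i(G)$ with the regular selection $\theta h+(1-\theta)s$ gives the stated sum. □

*Example 4.1* Let $K=[-5,5]^2$, and let $S_1,\dots,S_m$ be disjoint closed squares in its interior. Let $c_i$ be the centre and $d_i$ a vertex of $S_i$. Put
$$A(c_i)=\{d_i\},\qquad A(x)=S_i\ \text{ on }S_i\setminus\{c_i\},\qquad A(x)=K\ \text{ elsewhere}.$$
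The classes $S_i\setminus\{c_i\}$ contain escaping paths. The only other class is $K\setminus\bigcup S_i$. Its closure lies in $D$, and its index is $1-m$. So $A$ is solvent if and only if $m\ne1$.

Now put $A'(c_i)=\{d_i\}$ and $A'(x)=K$ elsewhere. For $m\ge1$, the only class of $A'$ contains an escaping path, so $A'$ is not solvent. Yet $A$ and $A'$ have the same fixed point set.

*Example 4.2* A single thin point can invalidate the converse in Theorem 3.2. In Example 4.1 take $m=2$, with both squares below the horizontal axis. Modify $A$ by putting $A(0,5)=\{(0,0)\}$ and
$$A(t,0)=\begin{cases}K\cap\{x_2\ge0\},&t<0,\\K\cap\{x_2=0\},&t=0,\\K\cap\{x_2\le0\},&t>0.\end{cases}$$
The origin is the only thin point. There are three classes, and each contains an escaping path.

Suppose that a regular selection $s$ has no fixed point. The field $s(x)-x$ has winding number $1$ along each $\partial S_i$. It therefore has winding number $2$ along the perimeter of the lower half of $K$.

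Traverse this perimeter counterclockwise, starting on the bottom side. The field is confined successively to the closed half-planes pointing up, left, down, up and right, and it is horizontal at the origin. Its winding number is thus $0$ or $1$, according as it points left or right at the origin. This contradiction shows that $A$ is solvent.

A map on a polytope in $\mathbb R^n$ is *semilinear* if its graph is given by a finite Boolean combination of linear inequalities with rational coefficients.

**Corollary 4.1** *In every dimension, solvency is decidable for semilinear maps with nonempty closed convex values, open lower sections and no thin points.*

*Proof* Write the graph as a finite union of relatively open polyhedra, and triangulate $K$ compatibly with their projections. A nonempty fibre of such a polyhedron is dense in the corresponding fibre of its closure. Since the values of $A$ are closed, the graph is closed over each open simplex $\sigma$.

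Every lower section therefore meets $\sigma$ in an open and closed subset of $\sigma$. So $A$ is constant on $\sigma$ (compare [13, p. 178]). A further subdivision exhibits $A$ as a step map. These operations and the test in Theorem 4.1 are effective. □

For a cube $K\subset\mathbb R^n$, condition (ii) of Theorem 3.1 reads as follows.

**(Q)** For every continuous $f:K\to\mathbb R^n$ there is $x\in A(x)$ with $\langle f(x),\eta-x\rangle\ge0$ for all $\eta\in A(x)$.

Corollary 4.1 decides (Q) for the maps considered there. Open lower sections are essential for this.

**Theorem 4.2** *No algorithm decides (Q), given a cube $K\subset\mathbb R^4$ and a lower semicontinuous semilinear map $A:K\to2^K$ whose values are polytopes of dimension at least two.*

*Proof* Solvability of polynomial equations in integers is undecidable [14]. After introducing new unknowns for sums and products, the same holds for systems

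$$u_0=1,\qquad\sum_{i\in I_j}\varepsilon_iu_{p(i)}u_{q(i)}=0\quad(j=1,\dots,m),\tag{4.1}$$

where $\varepsilon_i=\pm1$ and the $I_j$ are disjoint nonempty finite sets. We construct a map $A$ for which (Q) fails exactly when (4.1) has an integer solution.

**Step 1: a polyhedron.** Take disjoint four-dimensional boxes $W_j\subset\{x_4\le0\}$ with top facets in $\{x_4=0\}$. Inside the top facet of $W_j$, place polyhedral solid tori $R_i$, $i\in I_j$, in disjoint three-dimensional cubes. We take them to be translates of one unknotted solid torus, with correspondingly oriented meridians $\mu_i$ and longitudes $\lambda_i$. Put
$$R^j=\bigcup_{i\in I_j}R_i,\qquad L^j=\operatorname{cl}(\partial W_j\setminus R^j).$$
The curve $\mu_i$ bounds a disc in $R_i$, and $\lambda_i$ bounds a disc in $L^j$.

Elsewhere in $\{x_4=0\}$, take disjoint squares parallel to the $(x_1,x_2)$-plane, one for each unknown $u_p$. Denote their counterclockwise perimeters by $\Sigma_p$.

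Join $\mu_i$ to $\Sigma_{p(i)}$ by a polyhedral annulus, reversing the orientation if $\varepsilon_i=-1$. Join $\lambda_i$ to $\Sigma_{q(i)}$ by another annulus. Put the interiors of the annuli in general position in $\{x_4>0\}$, so that they have only finitely many multiple points. Let $X_0$ be the union of the tori $\partial R_i$, the curves $\Sigma_p$ and the annuli. Put $X=X_0\cup\bigcup W_j$. All this can be done effectively with rational coordinates.

**Step 2: the constraint map.** Regard $\mathbb R^2\subset\mathbb R^3\subset\mathbb R^4$ as coordinate subspaces. For $x\in X$ define a convex cone
$$T(x)=\begin{cases}\text{the tangent cone at $x$ of the square bounded by }\Sigma_0,&x\in\Sigma_0,\\ \mathbb R^2,&x\in X_0\setminus\Sigma_0,\\ \{v\in\mathbb R^3:v_3\ge0\},&x\in R^j\setminus X_0,\\ \{v\in\mathbb R^3:v_3\le0\},&x\in L^j\setminus X_0,\\ \mathbb R^3,&x\in\operatorname{int}W_j.\end{cases}$$
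Then $T(x)\subset T(y)$ for all $y\in X$ near $x$.

Choose an integer $k$ with $X\subset[3-k,k-3]^4$, and put $K=[-k,k]^4$. Let $\rho(x)=\min\{1,\operatorname{dist}(x,X)\}$, using the maximum norm. Define
$$A(x)=\begin{cases}x+(T(x)\cap[-1,1]^4),&x\in X,\\K,&x_4>k-1,\\ \{y\in K:y_4=x_4+\rho(x)\},&\text{otherwise}.\end{cases}$$
This map is semilinear, and its values are polytopes of dimension at least two. If $x\in X$ and $x+v\in A(x)$, then $y+v+(0,0,0,\rho(y))\in A(y)$ for $y$ near $x$. This proves lower semicontinuity on $X$, and it is clear elsewhere. The fixed point set is $X\cup\{x\in K:x_4>k-1\}$.

We claim that (Q) fails if and only if there is a continuous $v:X\to S^2$ with $v(x)\in T(x)$ for all $x$. If (Q) fails for $f$, each $x\in X$ admits $w\in T(x)$ with $\langle f(x),w\rangle<0$. The same $w$ works near $x$, so a partition of unity and normalization give $v$.

Conversely, extend such a $v$ to a continuous map $K\to\mathbb R^4$ equal to $(0,0,0,-1)$ on $\{x_4\ge k-1\}$. At every fixed point $x$ of $A$ we have $v(x)\ne0$ and $x+v(x)\in A(x)$. So (Q) fails for $f=-v$.

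**Step 3: the Hopf invariant.** A map $S^3\to S^2$ extends over the four-dimensional ball exactly when its Hopf invariant vanishes. This invariant is the linking number of the preimages of two regular values [2, Sect. 17].

Let $v:\partial W_j\to S^2$ map $R^j$ into the closed upper hemisphere and $L^j$ into the closed lower one. It maps each $\partial R_i$ into the equator. Denote its degrees on $\mu_i$ and $\lambda_i$ by $a_i$ and $b_i$. After a small perturbation away from the tori, both poles are regular values.

The preimage of the north pole lies in $R^j$ and has intersection number $\pm a_i$ with a meridian disc of $R_i$. It is therefore homologous in $R^j$ to $\pm\sum a_i\lambda_i$. The preimage of the south pole lies in the interior of $L^j$ and has intersection number $\pm b_i$ with the disc bounded by $\lambda_i$. The signs do not depend on $i$, because the tori are translates of one another. Hence the Hopf invariant is

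$$\pm\sum_{i\in I_j}a_ib_i.\tag{4.2}$$

**Step 4: the equivalence.** Suppose that a map $v:X\to S^2$ as in Step 2 exists. It sends $X_0$ into the equator. Let $u_p$ be its degree on $\Sigma_p$. On $\Sigma_0$ it points into the square, so $u_0=1$. The annuli give $a_i=\varepsilon_iu_{p(i)}$ and $b_i=u_{q(i)}$. Since $v$ is defined on each $W_j$, the numbers (4.2) vanish. Thus (4.1) holds.

Conversely, let $(u_p)$ be an integer solution of (4.1). Define $v:\Sigma_p\to S^1$ with degree $u_p$, pointing towards the centre of the square when $p=0$. Map $\partial R_i$ to $S^1$ with degree $\varepsilon_iu_{p(i)}$ on $\mu_i$ and $u_{q(i)}$ on $\lambda_i$. The degrees at the two ends of each annulus match, so these maps extend over the annuli. Rotating the values near the finitely many multiple points makes them agree there. We obtain $v:X_0\to S^1$.

The hemispheres are contractible, so $v$ extends over $R^j$ into the upper one and over $L^j$ into the lower one. By (4.1) and (4.2), it then extends over each $W_j$. The resulting map satisfies $v(x)\in T(x)$ on $X$, so (Q) fails. □
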